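# Frank–Wolfe attention finds its clusters in polynomial depth: the positive semidefinite case

Claude

*Autonomous unpublished manuscript*

## Abstract

At zero temperature, a layer of self-attention is a Frank–Wolfe step over the convex hull of the current tokens. We bound the running time of this algorithm. We consider one head with a fixed symmetric positive semidefinite key-query matrix, scalar step-sizes bounded away from $0$ and $1$, and ties broken by index; almost every prompt produces no ties. For every prompt of $n$ tokens that the head can tell apart, in every dimension, all cluster centers are exactly in place after $O(n^3)$ layers. The convex hull then converges exponentially, at a rate depending only on the step-sizes. No margin or condition number enters these bounds. The attention matrix is constant after $O(n^3+\log\Lambda)$ layers, where $\Lambda$ is the aspect ratio of the prompt, and both order $n$ and order $\log\Lambda$ layers can be needed. For rational data, the output at infinite depth is therefore computable in polynomial time. We show that predicting it is $\mathsf P$-complete already for identity weights. For prompts without ties, the description carries over to softmax attention below an explicit, very low temperature.

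## 1 Introduction

A Transformer [18] builds its representation of a prompt by passing it through a stack of attention layers. Reading the layers as time turns the tokens into interacting particles [17, 11], and the recurring conclusion of this line of work is that the particles form clusters. Alcalde, Geshkovski and Ruiz-Balet [4] gave the process an algorithmic meaning: at zero temperature, each token takes a Frank–Wolfe step over the convex hull of all tokens.

The running time of this algorithm is the depth that the network needs in order to form its representation. For a positive definite key-query matrix, the tokens are known to converge [3], but without a rate. The rate in [4] assumes that every vertex of the initial hull is stationary, so that the cluster centers are given in advance. For a general prompt, vertices move, tokens change targets, and new centers appear along the way. Each such event could create a near-tie that delays the next one, and comparable procedures, such as Lloyd's algorithm, can take exponential time [19].

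For the model specified below, we find that

- the cluster centers are reached exactly, within a number of layers that is cubic in the context length and independent of the dimension and of the prompt;
- the assignment of tokens to clusters can take longer, but only by the logarithm of the aspect ratio;
- predicting this assignment is complete for polynomial time.

### 1.1 Setup

We use the single-head encoder model of [4], without feed-forward layers. With value matrices $V^t=h_tI_d$ and $\gamma_t=h_t/(1+h_t)$, the renormalized dynamics are

$$
x_i^{t+1}=(1-\gamma_t)x_i^t+\gamma_t\sum_{j=1}^n\frac{e^{\beta\langle Bx_i^t,x_j^t\rangle}}{\sum_{k}e^{\beta\langle Bx_i^t,x_k^t\rangle}}\,x_j^t. \tag{SA$_\beta$}
$$

We study the Frank–Wolfe form of the limit $\beta\to+\infty$, in which the linear oracle returns a single token:

$$
x_i^{t+1}=(1-\gamma_t)x_i^t+\gamma_t\,x^t_{\sigma^t(i)},\qquad 
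\sigma^t(i)=\min\operatorname*{arg\,max}_{j}\,\langle Bx_i^t,x_j^t\rangle. \tag{SA$_\infty$}
$$

We say that $i$ *attends* to its *target* $\sigma^t(i)$. Our standing assumptions are the following.

**(H)** The matrix $B$ is symmetric positive semidefinite, $\gamma_t\in[\alpha,1-\alpha]$ for some $\alpha\in(0,\frac12]$, $n\ge2$, and $\|x_i^0-x_j^0\|_B>0$ for $i\ne j$.

The last condition only removes copies. If it fails for some $i<j$, then $j$ always has the same target as $i$ and is never attended to.

Following [3], a token is a *leader* at layer $t$ if $\sigma^t(i)=i$. We write $\mathcal L^t$ for the set of leaders. The *freezing time* and the *aspect ratio* are

$$
\mathsf T=\inf\{t:\sigma^t(i)\in\mathcal L^t\text{ for all }i\},\qquad 
\Lambda=\frac{\max_i\|x_i^0\|_B}{\min_{i\neq j}\|x_i^0-x_j^0\|_B}.
$$

### 1.2 Contributions and outline

- In **Section 2**, we collect the properties of one layer, show that ties are exceptional, and introduce the two objects used in the proof.
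- In **Section 3**, we state the main result (*Theorem 3.1*). For (SA$_\infty$) under (H), no leader appears after layer $O(n^3)$, the hull converges uniformly over all prompts, and $\mathsf T=O(n^3+\log\Lambda)$.
- In **Section 4**, we give lower bounds of order $n$ and $\log\Lambda$ (*Theorem 4.1*) and prove $\mathsf P$-completeness (*Theorem 4.2*).
- In **Section 5**, we deduce metastability at very low temperature for prompts without ties (*Proposition 5.1*).

Earlier work is discussed in **Appendix A**.

### 1.3 Notation

We write $\|x\|_B=\langle Bx,x\rangle^{1/2}$ and $\mathcal K^t=\operatorname{conv}\{x_1^t,\dots,x_n^t\}$. The diameter of $\mathcal K$ is $\mathsf d(\mathcal K)$, and $\operatorname{dist}_H$ is the Hausdorff distance. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $\alpha$.

## 2 Derivations

The map $x\mapsto B^{1/2}x$ commutes with the update and turns the scores into Euclidean inner products. In this section we therefore take $B=I_d$, and we set $N_i^t=\|x_i^t\|^2$.

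### 2.1 One layer

**Lemma 2.1 (Monotonicity and capture).** *Assume (H).*

1. *We have $\mathcal K^{t+1}\subseteq\mathcal K^t$ and $\|x_i^{t+1}-x_k^{t+1}\|\ge\alpha\|x_i^t-x_k^t\|$.*
2. *If $j=\sigma^t(i)\ne i$, then $N_j^t>N_i^t$ and*
$$
N_i^{t+1}-N_i^t\ge\alpha^2(N_j^t-N_i^t),\qquad N_j^t-N_i^{t+1}\ge\alpha(N_j^t-N_i^t). \tag{1}
$$
3. *If $\sigma^t(i)\in\mathcal L^t$, then $\sigma^{u}(i)=\sigma^t(i)$ for all $u\geq t$. In particular, a leader stays a leader and never moves again.*

The hardmax model in [3, 4] averages over tied maximizers. The next lemma, a version of [4, Lemma 2.1], shows that it coincides with (SA$_\infty$) for almost every prompt.

**Lemma 2.2 (Ties are exceptional).** *Fix a nonzero $B\succcurlyeq0$ and step-sizes as in (H). For almost every prompt, all maximizers in (SA$_\infty$) are unique at all layers.*

### 2.2 Anchors and the backward walk

We attach a leader to each token by following targets backward in time. The *anchor* of $i$ at layer $t$ is

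$$
w_i^t=x_i^t\ \text{ if }i\in\mathcal L^t,\qquad w_i^t=w^{t-1}_{\sigma^{t-1}(i)}\ \text{ otherwise}.
$$

The tokens visited by this recursion form the *anchor chain*.

**Lemma 2.3 (Anchors).** *For $t\ge n$, the anchor chain reaches a leader in fewer than $n$ steps, and norms increase strictly along it. If $t\ge2n$, $i\notin\mathcal L^t$ and $w=w^t_{\sigma^t(i)}$, then $x_i^{t+1}$ is a convex combination*

$$
x_i^{t+1}=\sum_{m=0}^{k-1}\lambda_mq_m+\lambda_kw,\qquad k\le n,\quad \lambda_k\ge\alpha^n, \tag{2}
$$

*where $q_m$ is the position at layer $t-m$ of a token whose target at that layer has anchor $w$.*

The three lemmas are proved in **Appendix B.1**.

The *backward walk* from $(i,t)$ is the Markov chain $J_t=i,J_{t-1},J_{t-2},\dots$ in which $J_r=\sigma^r(J_{r+1})$ with probability $\gamma_r$, and $J_r=J_{r+1}$ otherwise. By (SA$_\infty$), the position $Z_r=x^r_{J_r}$ is a martingale as $r$ decreases, with mean $x_i^t$.

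## 3 Positive-semidefinite key-query

**Theorem 3.1 (Polynomial depth).** *There is a constant $C$, depending only on $\alpha$, such that the following holds for (SA$_\infty$) under (H), in every dimension.*

1. *The set $\mathcal L^t$ is constant for $t\ge Cn^3$. Denote by $\mathcal K^\infty$ the convex hull of these leaders.*
2. *For all $t\geq 0$,*
$$
\operatorname{dist}_H(\mathcal K^t,\mathcal K^\infty)\le e^{Cn^3-t/C}\,\mathsf d(\mathcal K^0).
$$
3. *We have $\mathsf T\le C(n^3+\log\Lambda)$. For $t\ge\mathsf T$, each token $i$ attends to a fixed leader, located at some $v_i$, and*
$$
x_i^t=v_i+\prod_{u=\mathsf T}^{t-1}(1-\gamma_u)\,(x_i^{\mathsf T}-v_i).
$$

The hypotheses of [4, Theorem 4.2] force $\mathsf T=0$. Theorem 3.1 says that every prompt enters the straight-line regime described there, and bounds the time this takes. It also allows $B$ to have low rank.

The proof is in **Appendix B.2**, and its idea is as follows. Suppose that $q$ attends to $y$, and that $y$ is almost a convex combination of leaders. Then every leader with appreciable weight in $y$ is almost as good a target for $q$, and the anchor of $y$ is such a leader. By (2), a moving token is then a mixture of its anchor and of points that almost prefer this anchor. So it strictly prefers the anchor to itself, and it cannot become a leader.

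The difficulty is that tokens can interact at arbitrarily different scales, so each error must be small relative to the scale of the token concerned. A counting argument finds a window, within the first $O(n^3)$ layers, in which this holds at all scales at once. We then show that the property propagates forever.

**Remark 3.2 (On the hypotheses).** The anchor chain needs each token to select a single target. For the convention that averages over ties, the theorem applies to trajectories without ties, hence to almost every prompt. We make no claim about the other trajectories.

Positivity cannot be dropped. Take $d=1$, $B=-1$, $\gamma_t=\frac14$, and two tokens at $\varepsilon\pm1$. They sit at $\varepsilon\pm2^{-t}$, and neither is a leader, as long as $2^{-t}>\varepsilon$.

## 4 Can the forward pass be shortened?

Both $n$ and $\log\Lambda$ are needed in Theorem 3.1, even for identity weights.

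**Theorem 4.1 (Lower bounds).** *Consider (SA$_\infty$) with $B=I_d$ and $\gamma_t=\frac12$.*

1. *For every large $n$, there is a prompt in $\mathbb R^2$ with $\mathsf d(\mathcal K^0)\le1$ and $\Lambda=O(n)$ such that $\mathsf T\ge n-2$ and $\operatorname{dist}_H(\mathcal K^{\lfloor n/2\rfloor},\mathcal K^\infty)\ge\frac1{10}$.*
2. *For every integer $T\ge2$, there is a prompt of ten tokens, of norm at most $2$, with $\log\Lambda=O(T)$ and $\mathsf T\ge T$. One of its tokens is within $2^{-T}$ of a leader at layer $T$, and then converges to another leader at distance at least $1$ from the first.*

The proof is in **Appendices B.3 and B.4**. The second example shows that the uniform rate for the hull has no analogue for individual tokens.

Geshkovski, Letrouit, Polyanskiy and Rigollet remark that, in their softmax model, they know no way to predict the limit polytope other than simulation [11, Section 3]. For (SA$_\infty$), we can determine the complexity of predicting the clusters.

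**Theorem 4.2 (Complexity of infinite depth).** *Fix a rational step-size $\gamma_t\equiv\gamma\in(0,1)$. Given a rational matrix $B$ and a rational prompt satisfying (H), the limits of all tokens under (SA$_\infty$) can be computed exactly in polynomial time. For $B=I_d$ and $\gamma=\frac12$, with $d$ part of the input, deciding whether two given tokens have the same limit is $\mathsf P$-complete under logarithmic-space reductions.*

The proof is in **Appendix B.4**. Unless $\mathsf{NC}=\mathsf P$, no uniform circuit family of polynomial size and polylogarithmic depth predicts the clusters.

## 5 What about finite temperature?

The *self-attention process* of [4] is the Markov chain obtained from (SA$_\beta$) by replacing each average with one token, drawn according to the attention weights. Its metastability is proved in [4] for initial polytopes with acute corners and vertices of equal norm. Once $\mathsf T$ is bounded, a routine perturbation argument treats every prompt without ties.

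**Proposition 5.1 (Metastability).** *Assume (H) with $B=I_d$, $\gamma_t\equiv\gamma$ and $\|x_i^0\|\le1$. Suppose that in (SA$_\infty$), at every layer $t\le\mathsf T$, each token's best score exceeds its other scores by at least $\mu\in(0,1]$. Let $0<\varepsilon\le\mu/24$ and*

$$
\beta\ge\frac{C}{\varepsilon\mu}\log\frac{n(\mathsf T+2)}{\varepsilon}.
$$

*Then the solution $\tilde x$ of (SA$_\beta$) from the same prompt satisfies $\|\tilde x_i^t-x_i^t\|\le4\varepsilon$ for all $i$ and all $t\le e^{\beta\mu/4}$. The self-attention process satisfies the same bound with probability at least $1-\varepsilon$.*

The proof is in **Appendix B.5**. As an example, let $\gamma=\frac12$, let all initial coordinates be multiples of $2^{-b}$, and suppose that no ties occur. Then one can take $\mu=4^{-b-\mathsf T}$, and Theorem 3.1 gives $\log(1/\mu)=O(n^3+b)$. The resulting threshold for $\beta$ is explicit but very large.

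## 6 Concluding remarks

With a fixed positive semidefinite key-query matrix and scalar values, the Frank–Wolfe forward pass finds its cluster centers in a number of steps bounded by a polynomial in $n$ alone. The logarithmic dependence of the freezing time on $\Lambda$ is optimal. The correct exponent of $n$ lies between $1$ and $3$, and we do not know its value. The proof uses the monotonicity of norms throughout, and does not cover non-symmetric key-query matrices or several heads.

## A Discussion and related work

### Self-attention dynamics

The closest works are [3] and [4]. Alcalde, Fantuzzi and Zuazua [3] prove convergence of the hardmax model for $B\succ0$ and describe its limits through leaders, without bounding the depth. The Frank–Wolfe interpretation, and the convexity argument behind Lemma 2.1(3), come from [4]. The other facts in Lemma 2.1 are quantitative versions of observations in [3, 11]. Rates for mean-field models are obtained in [8, 2], and metastability on the sphere is proved in [10].

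### Running times

Finite identification bounds for Frank–Wolfe methods usually depend on a strict complementarity margin [6], and Wolfe's related algorithm can take exponential time [9]. The nearest analogues of Theorem 3.1 are the polynomial freezing times of the Hegselmann–Krause model [5, 14]. Those proofs use the symmetry of the interaction graph, whereas here two distinct tokens never attend to each other at the same layer. Theorem 4.2 may be compared with the universality of Transformers that have feed-forward layers and unrestricted weights [16, 12].

### Tools

The backward walk is the usual dual of an averaging process, and its transition matrix is the attention rollout of [1]. Step 3 below uses the classical last-visit decomposition of a path. Geometric weights on ordered agents, as in Step 1, appear in Chazelle's work on averaging systems [7]. The regret recursion in Step 6 was suggested by the improvement principle of Monderer and Sela for fictitious play [15].

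## B Proofs

### B.1 Proof of Lemmas 2.1–2.3

*Proof of Lemma 2.1.* The inclusion of hulls is clear. Let $y_i,y_k$ be the positions of the targets of $i,k$. Adding the two optimality conditions gives $\langle x_i^t-x_k^t,y_i-y_k\rangle\ge0$, which implies the bound on distances.

For the second assertion, put $u=x_j^t-x_i^t$, so that $u\ne0$ and $\langle x_i^t,u\rangle\ge0$. Then

$$
N_j^t-N_i^t=2\langle x_i^t,u\rangle+\|u\|^2>0,\qquad N_i^{t+1}-N_i^t=2\gamma_t\langle x_i^t,u\rangle+\gamma_t^2\|u\|^2 .
$$

This gives the first inequality in (1). The second follows from the convexity of $\|\cdot\|^2$.

Finally, suppose that $\sigma^t(i)=j=\sigma^t(j)$. The point $x=x_i^{t+1}$ is a convex combination of $x_i^t$ and $x_j^t$. Hence $\langle x,x_k^t\rangle\le\langle x,x_j^t\rangle$ for all $k$, strictly for $k<j$. Each $x_k^{t+1}$ is a convex combination of tokens at layer $t$, with positive weight on $x_k^t$, and $x_j^{t+1}=x_j^t$. The same inequalities therefore hold at layer $t+1$, and $\sigma^{t+1}(i)=j$. This includes the case $i=j$, so we can iterate. ∎

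*Proof of Lemma 2.2.* Almost every prompt satisfies (H). Fix a sequence $\sigma^0,\dots,\sigma^{t-1}$ realized by such a prompt. By Lemma 2.1(2), each update matrix is triangular after reordering the tokens, with diagonal entries $1$ or $1-\gamma_u$. The configuration at layer $t$ is thus an invertible linear function of the prompt. A tie $\langle Bx_i^t,x_j^t-x_k^t\rangle=0$ with $j\neq k$ is then the zero set of a nonzero polynomial. There are countably many such sets. ∎

*Proof of Lemma 2.3.* Put $i_0=i$, and $i_{m+1}=\sigma^{t-m-1}(i_m)$ as long as $i_m\notin\mathcal L^{t-m}$. By (1), $N_{i_{m+1}}^{t-m-1}>N_{i_m}^{t-m}$. The norm of each token is nondecreasing in time, so no index repeats, and the chain stops in fewer than $n$ steps. To obtain (2), expand $x_i^{t+1}$ by (SA$_\infty$), then expand its target, and continue along the anchor chain. The weight of $w$ is a product of at most $n$ step-sizes. ∎

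### B.2 Proof of Theorem 3.1

As in Section 2, we take $B=I_d$. We return to the original tokens when proving assertion 2.

**Constants.** Let $\rho=1-\alpha^2/2$ and $\omega=\rho^{1/4}$. Fix an integer $A\ge2$, depending only on $\alpha$, such that $\omega^A\le(\alpha/(10A))^4$. Set

$$
W=An,\qquad \eta=\omega^W,\qquad M=6n^2 .
$$

Then $\rho^W=\eta^4$ and $\eta\le(\alpha/(10A))^{4n}$. In particular,

$$
\eta(M+2)W\le1,\quad 6\eta\le\alpha^{n+1},\quad 1+\eta\le\omega^{-1},\quad (17A)^n\eta\le1,\quad n2^{n+1}\eta<\alpha^{2n+1}. \tag{3}
$$

**Levels and crossings.** A *level* is the squared norm of the final position of a token that eventually becomes a leader. There are at most $n$ levels. For $a$ below the top level, let $c(a)$ be the smallest level strictly above $a$.

If $i\notin\mathcal L^t$, iterating $\sigma^t$ leads to a leader of larger norm. We may thus define the *ceiling* and the *deficit*

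$$
c_i^t=c(N_i^t),\qquad\delta_i^t=c_i^t-N_i^t>0 .
$$

*Step* $t$ is the passage from layer $t$ to layer $t+1$. It has a *crossing* if $N_i^{t+1}\ge c_i^t$ for some $i\notin\mathcal L^t$. At most $n^2$ steps have a crossing, and every step that creates a leader has one.

**Regular steps.** For $t\ge n$, put $\ell_i^t=\|w_i^t\|^2$ and $S_i^t=\ell_i^t-N_i^t$. Then $S_i^t=0$ for leaders, and $S_i^t\ge\delta_i^t$ for the other tokens. If $\mathcal L^{t+1}=\mathcal L^t$, the definition of anchors and (1) give

$$
w_i^{t+1}=w^t_{\sigma^t(i)},\qquad \ell_i^{t+1}-N_i^t\le S_i^{t+1}/\alpha . \tag{4}
$$

We call step $t\ge n$ *regular* if $\mathcal L^{t+1}=\mathcal L^t$ and

$$
\ell_i^t-\ell_i^{t+1}\le\eta S_i^{t+1}\quad\text{for all }i .
$$

**Good blocks.** A layer $t\ge n$ is *calm* if $\ell_i^t-c_i^t\le\alpha\eta\,\delta_i^t$ for all $i\notin\mathcal L^t$. *Block* $b$ consists of the layers $bW,\dots,(b+1)W$ and the steps between them. It is *good* if $b\ge1$, all its layers are calm, and none of its steps has a crossing.

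Every step of a good block is regular. Indeed, for $i\notin\mathcal L^t$ we have $\ell_i^{t+1}\ge c_i^t$, so (4) gives

$$
\ell_i^t-\ell_i^{t+1}\le\alpha\eta\,\delta_i^t\le\alpha\eta(\ell_i^{t+1}-N_i^t)\le\eta S_i^{t+1}.
$$

#### Step 1. Deficits decay geometrically

For $a$ below the top level, let

$$
g_k(a,t)=\min\Big\{1,\frac{(c(a)-N_k^t)_+}{c(a)-a}\Big\},\qquad H(a,t)=\max_{1\le m\le n}2^{n-m}g_{(m)}(a,t),
$$

where $g_{(1)}\le\dots\le g_{(n)}$ is the increasing rearrangement. For $i\notin\mathcal L^t$, put $H_i^t=H(N_i^t,t)\in[1,2^n]$.

**Claim B.1.** *Let $i\notin\mathcal L^t$, and suppose that step $t$ has no crossing.*

*(a) We have $\delta_i^{t+1}H_i^{t+1}\le\rho\,\delta_i^tH_i^t$.*

*(b) If $j=\sigma^t(i)\notin\mathcal L^t$, then $H_i^{t+1}\le H_j^t$.*

*Proof.* (a) Write $c=c_i^t=c_i^{t+1}$. For $u\in\{t,t+1\}$, set $f_k^u=\min\{\delta_i^u,(c-N_k^u)_+\}$, so that $\delta_i^uH_i^u=\max_m2^{n-m}f^u_{(m)}$. If $f_k^t=0$, then $f_k^{t+1}=0$.

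Otherwise, let $k'=k$ if $N_k^t>N_i^t$, and $k'=i$ if not. Then $f_k^t=c-N_{k'}^t$. The token $k'$ is not a leader, since no level lies in $(N_i^t,c)$. Its target $j$ satisfies $f_j^t=(c-N_j^t)_+<f_k^t$, and by (1),

$$
f_k^{t+1}\le(c-N_{k'}^{t+1})_+\le(1-\alpha^2)f_k^t+\alpha^2f_j^t .
$$

Applying this to the $m$ smallest values gives $f^{t+1}_{(m)}\le(1-\alpha^2)f^t_{(m)}+\alpha^2f^t_{(m-1)}$, where $f^t_{(0)}=0$. Multiplying by $2^{n-m}$ proves (a).

(b) Each $g_k(a,t)$ is nonincreasing in $t$. It is also nondecreasing in $a$. To see this, let $a\le a'$. If $c(a)=c(a')$, only the denominator changes. If not, then $c(a)\le a'$, and $g_k(a,t)>0$ forces $g_k(a',t)=1$. The function $H$ inherits both properties, and $N_i^{t+1}<N_j^t$. ∎

In particular, if $i\notin\mathcal L^r$ and there is no crossing between layers $r$ and $t$, then

$$
\delta_i^t\le\rho^{t-r}\frac{H_i^r}{H_i^t}\,\delta_i^r\le2^n\rho^{t-r}\delta_i^r . \tag{5}
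$$

#### Step 2. Most blocks are good

**Claim B.2.** *At most $M$ blocks are not good.*

*Proof.* Discard blocks $0$ and $1$, and every block $b$ such that one of the blocks $b-2,b-1,b$ has a crossing. This discards at most $3n^2+2$ blocks.

A remaining block that is not good contains a layer $t$ and a token $i\notin\mathcal L^t$ with $\ell-c>\alpha\eta\,\delta_i^t$, where $\ell=\ell_i^t$ and $c=c_i^t$. Let $i_0,\dots,i_s$ be its anchor chain. Put $a_p=N_{i_p}^{t-p}$ and, for $p<s$, $a_p^-=N_{i_p}^{t-p-1}$. Then $a_0<c<a_s=\ell$, and (1) gives

$$
a_{p+1}-a_p^-\le\alpha^{-2}(a_p-a_p^-).
$$

Let $m$ be the last index with $a_m<c$, and set $k=i_m$ and $r=t-m$. The token $k$ has ceiling $c$ at layers $r-1$ and $r$, so $a_{m+1}-c\le\alpha^{-2}\delta_k^{r-1}$. For $m<p<s$, the absence of crossings gives $a_p^-\ge c$, and hence $a_{p+1}-c\le\alpha^{-2}(a_p-c)$. Since also $\delta_k^r\le\delta_i^t$, we obtain

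$$
\alpha\eta\,\delta_k^r<\ell-c\le\alpha^{-2n}\delta_k^{r-1}. \tag{6}
$$

Let $G$ be a longest interval between consecutive levels in $[c,\ell]$, so that $|G|\le\ell-c\le n|G|$. Label the block by $(k,G)$. There are at most $n(n-1)$ labels.

Suppose that blocks $b$ and $b'\ge b+3$ have the same label, and mark the data of $b'$ by primes. Then $r'-1-W\ge r$. Moreover $c'\le\ell$, because $G$ lies in both $[c,\ell]$ and $[c',\ell']$. There is no crossing between layers $r'-1-W$ and $r'$. By (5) and (6),

$$
|G|\le\alpha^{-2n}\delta_k^{r'-1}\le\alpha^{-2n}2^n\rho^W(\ell-N_k^r)\le\alpha^{-2n}2^n\eta^4\,\frac{2n}{\alpha\eta}\,|G| .
$$

This contradicts (3). Each label is therefore used at most three times, and $3n^2+2+3n(n-1)\le M$. ∎

#### Step 3. The backward walk is absorbed

**Claim B.3.** *If steps $r,\dots,t-1$ are regular, the backward walk from $(i,t)$ satisfies*

$$
\mathbb E\,S^r_{J_r}+\mathbb E\|Z_r-x_i^t\|^2\le(1+\eta)^{t-r}S_i^t .
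$$

*Proof.* Condition on $J_{u+1}=k$. If the walk jumps, the anchor is unchanged by (4). If it stays, regularity applies. In both cases,

$$
\ell^u_{J_u}\le\ell_k^{u+1}+\eta S_k^{u+1}. \tag{7}
$$

The martingale property gives $\mathbb E\|Z_u\|^2=N_k^{u+1}+\mathbb E\|Z_u-Z_{u+1}\|^2$. Subtracting this from (7),

$$
\mathbb E\,S^u_{J_u}+\mathbb E\|Z_u-Z_{u+1}\|^2\le(1+\eta)S_k^{u+1}.
$$

Now iterate, using the orthogonality of martingale increments. ∎

Suppose that the set of leaders is constant between layers $r$ and $t$. Leaders then absorb the walk, and we put

$$
p(t,r)=\max_i\mathbb P(J_r\notin\mathcal L^r\mid J_t=i).
$$

By the Markov property, $p(t,r)\le p(t,u)\,p(u,r)$ for $r\le u\le t$.

**Claim B.4.** *If $r<t$ are the endpoints of a good block, then $p(t,r)\le\eta^3/e$.*

*Proof.* Let $k$ be a non-leader and $r\le u\le u'\le t$. Calmness gives $\delta_k\le S_k\le(1+\eta)\delta_k$ throughout the block. By Claim B.3 and (5),

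$$
\mathbb P(J_u=k\mid J_{u'}=k)\le(1+\eta)^{u'-u}\frac{S_k^{u'}}{S_k^u}\le(1+\eta)^{u'-u+1}\rho^{u'-u}\frac{H_k^u}{H_k^{u'}} . \tag{8}
$$

Decompose an unabsorbed path as follows. Set $u_1'=t$. Given $u_m'$, let $k_m=J_{u_m'}$, and let $u_m\ge r$ be the smallest time at which the path is at $k_m$. Stop if $u_m=r$. Otherwise set $u'_{m+1}=u_m-1$, so that $k_{m+1}=\sigma^{u_m-1}(k_m)$.

The $k_m$ are distinct non-leaders, and they are determined by the starting token and the times $u_m$. The number of possible decompositions is thus at most $\sum_{m\le n}\binom Wm\le(eA)^n$.

The probability of a given decomposition is at most the product of the bounds (8) over its pieces. Claim B.1(b) gives $H_{k_m}^{u_m}\le H_{k_{m+1}}^{u'_{m+1}}$, so the product of the ratios of $H$ is at most $2^n$. Moreover $\sum_m(u_m'-u_m+1)=W+1$. Using (3) and $\rho\ge\frac78$, we conclude that

$$
p(t,r)\le(2eA)^n(1+\eta)^{W+1}\rho^{W-n}\le e^{-1}(17A)^n\eta^4\le\eta^3/e. \qquad ∎
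$$

#### Step 4. The anchor is almost a best response

By Claim B.2, two consecutive good blocks start at some layer $t_0$ with $W\le t_0\le2MW$. Put $t_1=t_0+W$ and $t_2=t_0+2W$.

**Claim B.5.** *Let $t\ge t_1$, and suppose that steps $t_0,\dots,t-1$ are regular. Put*

$$
\nu_t=\max\{1,\lfloor(t-t_0)/W\rfloor-M\},\qquad\theta_t=\eta^{2\nu_t}\le\eta^2 .
$$

*For any $i$, let $q=x_i^t$ and $w=w^t_{\sigma^t(i)}$. Then, for all $z\in\mathcal K^t$,*

$$
\langle q,z-w\rangle\le\frac{\theta_t}2\big(\|w\|^2-\|q\|^2\big)\le\theta_t\langle w,w-q\rangle . \tag{9}
$$

*Proof.* The second inequality follows from $\|w-q\|^2\ge0$. The first is clear if $i$ is a leader. Otherwise, it suffices to prove it for $z=y:=x^t_{\sigma^t(i)}$.

Run the backward walk from $(\sigma^t(i),t)$. Stop it as soon as $\|Z_r\|\le\|q\|$, and at $r=t_0$ at the latest. The stopped position $Z$ has mean $y$.

If $\|Z\|\le\|q\|$, then $\langle q,Z\rangle\le\|q\|^2\le\langle q,y\rangle$. If $Z$ is the position of a leader, then $Z\in\mathcal K^t$, and again $\langle q,Z\rangle\le\langle q,y\rangle$. With probability at least $\alpha^n$ the walk follows the anchor chain, along which norms exceed $\|q\|$, and then $Z=w$.

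The remaining event has probability at most $p(t,t_0)$. On this event $\|Z_u\|>\|q\|$ for all $u$. By (7), the quantity $\ell^u_{J_u}-\|q\|^2$ grows by a factor of at most $1+\eta$ at each backward step. Hence

$$
\langle q,Z-y\rangle\le\langle q,Z-q\rangle\le\tfrac12\big(\|Z\|^2-\|q\|^2\big)\le\tfrac12(1+\eta)^{t-t_0}\big(\|w\|^2-\|q\|^2\big).
$$

Since $\mathbb E\langle q,y-Z\rangle=0$, we find

$$
\alpha^n\langle q,y-w\rangle\le\tfrac12\,p(t,t_0)(1+\eta)^{t-t_0}\big(\|w\|^2-\|q\|^2\big).
$$

At least $\nu_t$ good blocks lie between $t_0$ and $t$, so $p(t,t_0)\le(\eta^3/e)^{\nu_t}$. Also $t-t_0\le(\nu_t+M+1)W\le\nu_t(M+2)W$, so $(1+\eta)^{t-t_0}\le e^{\nu_t}$. Finally, $\alpha^{-n}\eta^{3\nu_t}\le\theta_t$. ∎

#### Step 5. Regularity propagates

We show by induction that every step $t\ge t_0$ is regular. This holds for $t<t_2$. Let $t\ge t_2$, suppose that steps $t_0,\dots,t-1$ are regular, and fix $i\notin\mathcal L^t$.

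Let $u\in\{t-1,t\}$, $x=x_i^{u+1}$ and $w=w^u_{\sigma^u(i)}$. Apply (9) to each point $q_m$ in the decomposition (2) of $x$. Since $w$ is a leader, $\langle w,w-z\rangle\ge0$ for $z\in\mathcal K^u$. Therefore

$$
\langle x,z-w\rangle\le\eta^2\langle w,w-x\rangle-\alpha^n\langle w,w-z\rangle\qquad(z\in\mathcal K^u). \tag{10}
$$

We have $\langle w,w-x\rangle>0$, because $\|x\|<\|w\|$. Taking $z=x$ in (10) thus gives

$$
\langle x,w-x\rangle>0. \tag{11}
$$

For $u=t$, this says that $i\notin\mathcal L^{t+1}$. Hence $\mathcal L^{t+1}=\mathcal L^t$.

Now take $u=t-1$, so that $x=x_i^t$ and $w=w_i^t$. Put

$$
w'=w_i^{t+1},\qquad \Delta=\|w\|^2-\|w'\|^2,\qquad S'=\|w'\|^2-\|x\|^2 .
$$

We must bound $\Delta$, and may assume that $\Delta>0$. By (11), $\langle w,w-x\rangle\le\|w\|^2-\|x\|^2=S'+\Delta$. By (9), $\langle x,w-w'\rangle\le\eta^2S'/2$. Then (10) with $z=w'$ yields

$$
\frac{\alpha^n}2\Delta\le\alpha^n\langle w,w-w'\rangle\le\eta^2\Big(\frac32S'+\Delta\Big).
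$$

By (3) and (4), $\Delta\le6\eta^2\alpha^{-n}S'\le\eta S_i^{t+1}$. So step $t$ is regular, and the induction is complete. Since $t_0=O(n^3)$, this proves assertion 1.

Write $\mathcal L=\mathcal L^{t_0}$. Claims B.2 and B.4 now give

$$
p(t,r)\le\omega^{3(t-r-(M+2)W)}\qquad(t\ge r\ge t_0). \tag{12}
$$

The identity $x_i^t=\mathbb E\,x^{t_0}_{J_{t_0}}$ also holds for the original tokens, before multiplication by $B^{1/2}$. Hence $\operatorname{dist}(x_i^t,\mathcal K^\infty)\le p(t,t_0)\,\mathsf d(\mathcal K^0)$ for $t\geq t_0$. Since $\mathcal K^\infty\subseteq\mathcal K^t\subseteq\mathcal K^0$ for all $t$, assertion 2 follows.

#### Step 6. Freezing

Rescale so that $\max_i\|x_i^0\|=1$. By Lemma 2.1(1), distinct tokens at layer $t_0$ are at distance at least $s_0=\alpha^{t_0}/\Lambda$. Define

$$
\mathsf h(x)=\max_{z\in\mathcal K^{t_0}}\langle x,z\rangle,\qquad\psi_i^t=\mathsf h(x_i^t)-\langle x_i^t,w_i^t\rangle\in[0,2].
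$$

The regret $\psi_i^t$ vanishes for $i\in\mathcal L$. For $t\ge t_1$, (9) gives

$$
\langle x_i^t,w_i^t-w_i^{t+1}\rangle\le\theta_t,\qquad\text{and so}\qquad\mathsf h(x_i^t)-\langle x_i^t,w_i^{t+1}\rangle\le\psi_i^t+\theta_t . \tag{13}
$$

Since $\mathsf h$ is convex,

$$
\psi_i^{t+1}\le(1-\gamma_t)\psi_i^t+\gamma_t\psi^t_{\sigma^t(i)}+\theta_t\mathbf 1_{i\notin\mathcal L}.
$$

We unroll this along the backward walk. Using (12) and $\theta_u\le e^{O(n^3)}\omega^{2u}$, we get

$$
\psi_i^t\le2p(t,t_1)+\sum_{u=t_1}^{t-1}\theta_u\,p(t,u+1)\le e^{O(n^3)}\omega^{2t}.
$$

Now apply the second bound in (13) to the points $q_m$ in (2). This gives a number $\varepsilon_t=e^{O(n^3)}\omega^{2t}\ge\theta_t$ such that, for $t\ge t_2$ and $i\notin\mathcal L$,

$$
\langle x_i^t,z-w_i^t\rangle\le\varepsilon_t-\alpha^n\langle w_i^t,w_i^t-z\rangle\qquad(z\in\mathcal K^{t_0}). \tag{14}
$$

Choose $t_3\ge t_2$ with $t_3=O(n^3+\log\Lambda)$ such that

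$$
4\varepsilon_t<\alpha^n\omega^ts_0^2\qquad(t\ge t_3). \tag{15}
$$

Fix $t\ge t_3$ and $i\notin\mathcal L$. Write $x=x_i^t$, $w=w_i^t$ and $w'=w_i^{t+1}$.

*If $w'\ne w$, then $\|w'\|>\|w\|$.* By (13), (14) with $z=w'$, and (15), we have $2\langle w,w-w'\rangle\le4\alpha^{-n}\varepsilon_t<s_0^2$. Thus

$$
\|w'\|^2-\|w\|^2=\|w'-w\|^2-2\langle w,w-w'\rangle>0 .
$$

*If $w'=w$, then $i$ attends to a leader.* Suppose that $j=\sigma^t(i)\notin\mathcal L$. The point $y=x_j^t$ has anchor $w$ and differs from $w$. Let $Z$ be the position at layer $t_0$ of the backward walk from $(j,t)$, and put

$$
\pi=\mathbb P(Z\ne w)>0,\qquad z=\mathbb E[Z\mid Z\ne w]\in\mathcal K^{t_0}.
$$

Then $y-w=\pi(z-w)$. By Claim B.3 and (3),

$$
\pi s_0^2\le\mathbb E\|Z-w\|^2\le\omega^{-t}\big(S_j^t+\|y-w\|^2\big)=2\omega^{-t}\langle w,w-y\rangle=2\pi\omega^{-t}\langle w,w-z\rangle .
$$

So $\langle w,w-z\rangle\ge\omega^ts_0^2/2$, and (14) and (15) give $\langle x,z-w\rangle<0$. Hence $\langle x,y-w\rangle<0$, which contradicts the optimality of $y$.

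Anchors take at most $n$ values, so the second case occurs for some $t<t_3+n$. By Lemma 2.1(3), token $i$ keeps its target from then on. Thus $\mathsf T\le t_3+n$, and the formula in assertion 3 follows. ∎

### B.3 Proof of Theorem 4.1(1)

Identify $\mathbb R^2$ with $\mathbb C$. Put

$$
\phi=\frac1{2n},\qquad z=e^{\frac34\phi^2+\mathrm i\phi},\qquad \chi=\frac{1+z}2,\qquad\zeta=\frac z\chi .
$$

A Taylor expansion gives $\log\zeta=\frac12\phi^2+\frac12\mathrm i\phi+O(\phi^3)$ and $|\chi|>1$. Take $x_k^0=z^k$ for $1\le k\le n$. Then $\mathsf d(\mathcal K^0)\le1$ and $\Lambda=O(n)$.

We claim that, for $t\le n-1$,

- $x_k^t=\chi^tz^k$ for $k\le n-t$;
- the tokens $k\ge n-t$ lie in $\mathcal C_t=\operatorname{conv}\{z^n\zeta^{-r}:0\le r\le t\}$ and have modulus at least $|z^n\zeta^{-t}|$.

This is clear at $t=0$. Assume it at some layer $t<n-1$. By Lemma 2.1(2), the tokens $k\ge n-t$ attend only to one another. They therefore stay in $\mathcal C_t$, and their moduli do not decrease.

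For $k<n-t$, the score of a point $y$ is proportional to $\operatorname{Re}(y/x_k^t)$. When $y$ is a token, this ratio is a convex combination of numbers $z^m$ with $|m|\le n$, and numbers $z^m\zeta^r$ with $m,r\ge1$ and $m+r\le n$. We have $\log\operatorname{Re}z=\phi^2/4+O(\phi^4)$. On the other hand, $\log\cos s\le-s^2/2$ gives

$$
\log\operatorname{Re}z^m\le\phi^2\big(\tfrac34m-\tfrac12m^2\big)\le0\qquad(m\ne1).
$$

With $p=m+r/2\ge\frac32$, it also gives

$$
\log\operatorname{Re}(z^m\zeta^r)\le\phi^2\big(p-\tfrac14-\tfrac12p^2+O(\phi p^2)\big)\le\phi^2\big(\tfrac18+O(\phi)\big).
$$

For large $n$, token $k$ thus attends to $k+1$ and moves to $\chi^{t+1}z^k$. Since $\chi^{t+1}z^{n-t-1}=z^n\zeta^{-t-1}$, the claim follows.

Token $1$ attends to a non-leader for $t\le n-3$, so $\mathsf T\ge n-2$. Every point of $\mathcal K^\infty\subseteq\mathcal C_{n-1}$ has argument in $[\frac14-o(1),\frac12]$. At layer $\lfloor n/2\rfloor$, token $1$ has modulus at least $1$ and argument $\frac18+o(1)$. Its distance to $\mathcal K^\infty$ is at least $\sin(\frac18-o(1))>\frac1{10}$. ∎

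### B.4 Proof of Theorem 4.2 and of Theorem 4.1(2)

For rational data, $\log\Lambda$ is polynomial in the input length, and hence so is $\mathsf T$. Each layer multiplies a common denominator of the coordinates by the denominator of $\gamma$. We can therefore simulate $\mathsf T$ layers exactly in polynomial time and read off the limits.

For hardness, we use the $\mathsf P$-completeness of the value problem for layered circuits of fan-in two whose layers alternate between AND and OR gates [13, Section 6.2]. Negating every other layer gives a circuit of the following form. Layer $1$ consists of constants. For $2\le k\le D$, each gate in layer $k$ is the NOR of at most two nodes in layer $k-1$. Layer $D$ is the output gate. To avoid confusion with attention layers, we call the circuit layers *rows*. Fix an integer $T\ge D$.

#### Step 1. The prompt

Add *idle* nodes $\mathsf u_k$ in rows $0\le k\le D$, *clocks* $\mathsf c_k$ in rows $0\le k\le D-1$, and a *probe* $o$ in row $D+1$. Idle nodes count as false. The clock $\mathsf c_1$ counts as a true constant. For $k\ge2$, the clock $\mathsf c_k$ counts as a gate without inputs, and so is true.

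Define weights $g_{ij}$, equal to zero except as follows.

| Node $i$, in row $k$ | Weights $g_{ij}$ |
|---|---|
| true constant | $24$ on $\mathsf c_0$ |
| false constant, or idle node with $k\ge1$ | $24$ on $\mathsf u_{k-1}$ |
| gate | $24$ on $\mathsf u_{k-1}$; $23$ and $22$ on its first and second inputs, when present; $21$ on $\mathsf c_{k-1}$; $10$ on $\mathsf c_{k-2}$ |
| probe | $24$ on $\mathsf u_D$; $22$ on the output; $10$ on $\mathsf c_{D-1}$ |

Let $n$ be the number of nodes plus two, and let $Q$ be the least power of two above $10^5n4^T$. Set

$$
r_k=Q^{(k+1)^2-(D+2)^2-1}\quad(-1\le k\le D+1),\qquad\tau_k=r_kr_{k-2}=Q^2r_{k-1}^2\quad(k\geq 1).
$$

The $r_k$ increase with $k$, and $r_{D+1}=1/Q$. Take orthonormal vectors $e_0$, $e_*$, and $e_{ij}$ for each pair with $g_{ij}\ne0$. Write $k(i)$ for the row of $i$, and define

$$
b_i=r_{k(i)}\sum_{j:\,g_{ij}\ne0}e_{ij}+\sum_{m:\,g_{mi}\ne0}g_{mi}\,r_{k(m)-2}\,e_{mi},
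$$

$$
a_i=b_i-Qr_{k(i)}^2\,e_0+\mathbf 1_{i=o}\,56\cdot2^{-T}\tau_{D+1}\,e_* .
$$

Then $\langle b_i,b_j\rangle=\tau_{k(i)}g_{ij}$ whenever $k(j)<k(i)$, and $\|a_i\|^2\le600nr_{k(i)}^2$. The prompt consists of the tokens $e_0+a_i$, together with

$$
e_0\qquad\text{and}\qquad v=(1-28\cdot4^{-T}\tau_{D+1})e_0+e_* .
$$

The tokens are distinct, and $e_0$ and $v$ are leaders. All $e_0$-coordinates lie in $[1-1/Q,1]$.

#### Step 2. The scores

Let $t\le T+2$. Suppose that, before layer $t$, row $0$ has attended to $e_0$ and every other row has attended to the row just below it. Write $x_i^t=e_0+2^{-t}a_i^t$. The update becomes $a_i^{u+1}=a_i^u+a^u_{\sigma^u(i)}$, where the leader $e_0$ contributes zero. So $a_i^t-a_i$ is a sum of fewer than $2^t$ vectors $a_m$ from lower rows, and $\|a_i^t\|^2<Qr_{k(i)}^2$. For nodes $i$ and $j$,

$$
4^t\langle x_i^t,x_j^t-e_0\rangle=2^t\langle e_0,a_j^t\rangle+\langle a_i^t,a_j^t\rangle. \tag{16}
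$$

Let $k=k(i)$. If $k(j)\ge k$, the first term is at most $-Qr_{k(j)}^2$ and the second is less than $Qr_{k(j)}^2$. Thus $i$ prefers $e_0$ to $j$.

If $k(j)<k$, three contributions to (16) are negligible: the first term, the product $\langle a_i^t-a_i,a_j^t\rangle$, and the product $\langle a_i-b_i,a_j^t\rangle$. Each is at most $4^tQr_{k-1}^2=4^t\tau_k/Q$ in absolute value.

Say that a node *fires* when it attends to the clock in the row below, and let $F_j^t$ count the firings of $j$ before layer $t$. Up to an error of $1/100$, the quantity (16) divided by $\tau_k$ then equals

$$
\frac{\langle b_i,a_j^t\rangle}{\tau_k}=\begin{cases}g_{ij}+g_{i\mathsf c_{k-2}}F_j^t,&k(j)=k-1,\\ g_{ij}\le10,&k(j)<k-1,\end{cases} \tag{17}
$$

where the term with $F_j^t$ is absent for $k=1$.

Every node other than the probe prefers $e_0$ to $v$. For the probe, again up to $1/100$,

$$
\frac{4^t\langle x_o^t,v-e_0\rangle}{\tau_{D+1}}=56\cdot2^{t-T}-28\cdot4^{t-T}. \tag{18}
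$$

The right-hand side is at most $21$ for $t<T$. It equals $28$, $0$ and $-224$ at $t=T$, $T+1$ and $T+2$ respectively.

Every node above row $0$ has a score of at least $24$ in (17). By induction, the supposition of this step therefore holds up to layer $T+2$, unless the probe attends to $v$ at layer $T$.

#### Step 3. The computation

As long as Step 2 applies, a node in row $k\in\{1,\dots,D\}$ fires at layer $t$ if and only if it is true and $t\ge k-1$. This is clear for constants and idle nodes. For gates we use induction on $k$.

If $t<k-1$, no node of row $k-1$ has fired yet, and the idle node wins in (17). If $t\ge k-1$, the true nodes of row $k-1$ have a common count $F\ge1$, and the false ones have count $0$. The clock then scores $21+10F>24$, and it is beaten exactly by the true inputs of the gate. So the gate fires exactly when its NOR is true.

If the output is false, the probe's best score in (17) is always $24$. By (18), it attends to $v$ at layer $T$. It then converges to $v$, by Lemma 2.1(3).

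If the output is true, the probe's best score in (17) is at least $32$ for $t\ge D$, so it does not attend to $v$. At layer $T+2$, all tokens other than $v$ lie in the half-space $\{x:\langle x,v-e_0\rangle<0\}$. No token in this half-space attends to $v$, so by convexity they all stay there. The closure of the half-space does not contain $v$.

Thus $o$ and $v$ have the same limit if and only if the output is false. For $T=D$, each coordinate has the form $g2^{-m}$ or $1-g2^{-m}$, with integers $0\le g\le56$ and $m$ polynomially bounded. The prompt is therefore computable in logarithmic space, which proves Theorem 4.2.

For Theorem 4.1(2), take the circuit with one true constant and one NOR gate, and let $T$ vary. It gives ten tokens and $\log\Lambda=O(T)$. The probe attends to a non-leader before layer $T$, satisfies $\|x_o^T-e_0\|\le2^{-T}$, and converges to $v$. ∎

### B.5 Proof of Proposition 5.1

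Let $m$ be the least integer with $2(1-\gamma)^m\le\varepsilon$. Put $T'=\mathsf T+m$ and $g=\alpha\varepsilon\mu/2$. For $t\ge T'$, we have $\|x_i^t-v_i\|\le\varepsilon$.

For $\mathsf T\le t\le T'$, the point $x_i^t$ lies on the segment $[x_i^{\mathsf T},v_i]$. Both endpoints prefer $v_i$ to every other $x_k^{\mathsf T}$ by at least $\mu$. Moreover $x_k^t$ has weight at least $(1-\gamma)^m\ge\alpha\varepsilon/2$ on $x_k^{\mathsf T}$. Hence every best score exceeds the others by at least $g$, up to layer $T'$.

Let $E_t=\max_i\|\tilde x_i^t-x_i^t\|$. While $E_t\le g/8$, the corresponding gaps for $\tilde x$ are at least $g/2$, so $E_{t+1}\le E_t+2ne^{-\beta g/2}$. For $C$ large, this gives $E_t\le g/8\le\varepsilon$ up to layer $T'$.

Next let $R_t=\max_i\|\tilde x_i^t-v_i\|$, so that $R_{T'}\le2\varepsilon$. While $R_t\le3\varepsilon$, scores within a cluster exceed scores across clusters by at least $\mu-12\varepsilon\ge\mu/2$. Hence $R_{t+1}\le R_t+2ne^{-\beta\mu/2}$. Over $e^{\beta\mu/4}$ layers the total increase is at most $\varepsilon$, which proves the first assertion.

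The self-attention process coincides with (SA$_\infty$) up to layer $T'$, except with probability at most $n^2T'e^{-\beta g}$. Afterwards, each token stays within $\varepsilon$ of its $v_i$ until some token draws a target outside its cluster. This has probability at most $n^2e^{-\beta\mu/2}$ per layer. A union bound concludes the proof. ∎
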